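\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\den}{den}

\begin{document}

\title[How much of a hypergraph must be read?]{Exact Recovery in the Hypergraph Stochastic Block Model: How Much of the Input Must Be Read?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many entries of the adjacency tensor must be read to recover the clusters of a dense $d$-uniform hypergraph stochastic block model with $n$ vertices and $k$ clusters of equal size. For constant edge probabilities $0<q<p<1$, the number of adaptive queries needed is
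\[\Theta\bigl(n\log n+nk+k^d(\log n)^{d/(d-1)}\bigr).\]
This holds for all cluster sizes down to a constant multiple of the size at which recovery becomes impossible. The first two terms are familiar from graphs. The third dominates when $d\ge3$ and $k\ge\sqrt n$, and our main contribution is its lower bound. We also show that non-adaptive algorithms need $\Theta(nk^{d-1}\log n)$ queries. For $d\ge3$ and clusters of size at least a large constant times $\sqrt{n\log n}$, we give an algorithm with running time $\widetilde O(nk+k^{d+1})$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Clustering with queries}
A dense $d$-uniform hypergraph on $n$ vertices takes about $n^d$ bits to describe. If each bit is the result of an experiment on a group of $d$ objects, collecting the data may cost far more than clustering it. Even stored data are expensive to read. Cole and Zhu \cite{CZ} gave a spectral algorithm that recovers as many as $\Theta(\sqrt n)$ planted clusters, and they observed that for $d\ge3$ its most expensive step takes as long as reading the hypergraph \cite[Section 2.1]{CZ}. We ask how much of this reading is necessary.

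\subsection{The model}
The hypergraph stochastic block model (HSBM) is due to Ghoshdastidar and Dukkipati \cite{GD}. We use the dense version studied in \cite{CZ}.

\begin{definition}[HSBM]
Let $\CC=\{C_1,\dots,C_k\}$ be a partition of $[n]$ into $k\ge2$ \emph{clusters} of size $s=n/k$. A set of vertices is \emph{inner} if it lies in a single cluster. In $H\sim H(n,d,\CC,p,q)$, each inner $d$-set is a hyperedge with probability $p$ and each other $d$-set with probability $q$, independently.
\end{definition}

\begin{definition}[Query algorithm]
A \emph{query} names a $d$-set. Its answer is $1$ if the set is a hyperedge of $H$ and $0$ otherwise. A query algorithm knows $n,k,d,p,q$, may be randomized, and may choose each query in light of the earlier answers. The \emph{query complexity} is the least $Q$ such that some algorithm making at most $Q$ queries outputs $\CC$ with probability at least $1/2$, for every $\CC$.
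\end{definition}

The hypergraph is drawn once, so repeating a query gives no new information. Throughout, $d\ge2$ and $0<q<p<1$ are fixed, and constants may depend on them. Logarithms are natural, $n$ is large, and ``w.h.p.'' means with probability $1-o(1)$.

\subsection{Our results}

\begin{theorem}\label{thm:intro}
There is a constant $K$ such that, whenever $s\ge K(\log n)^{1/(d-1)}$, the query complexity of exact recovery is $\Theta(\Psi)$, where
\[\Psi:=n\log n+nk+k^d(\log n)^{d/(d-1)}.\]
\end{theorem}

Theorem \ref{thm:main} is a more precise version. The hypothesis on $s$ is necessary up to the value of $K$. Indeed, by \cite[Theorem 9.1]{CZ}, recovery w.h.p.\ is impossible even from all of $H$ when $s$ is a small multiple of $(\log n)^{1/(d-1)}$. In particular, the exponent in that theorem cannot be improved, a point left open in \cite{CZ}.

For $d\ge3$ and $k=\Theta(\sqrt n)$, the largest number of clusters handled in \cite{CZ}, the query complexity is $\Theta(n^{d/2}(\log n)^{d/(d-1)})$. This is about the square root of the input size. At the smallest admissible $s$, a constant fraction of the input must be read.

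Two shorter results complete the picture. For $d\ge3$ and $s\ge K\sqrt{n\log n}$, recovery is possible in time $O(n\log n+nk+k^{d+1}\log^dn)$ (Theorem \ref{thm:fast}). If all queries must be chosen in advance, the complexity is $\Theta(nk^{d-1}\log n)$ (Theorem \ref{thm:nonadaptive}). Thus adaptivity saves at most a logarithmic factor for graphs, but it can save a power of $n$ for hypergraphs.

\subsection{Why a third term?}
A blindly chosen $d$-set lies in a given cluster with probability about $k^{-d}$. A group of $t$ vertices from one cluster stands out from the noise only when the $\binom td$ answers inside it outweigh the $t\log k$ nats needed to locate it. This happens at $t\asymp(\log k)^{1/(d-1)}$. So one expects a cluster to stay invisible until it has received $m\asymp(\log k)^{d/(d-1)}$ queries, and blind search delivers these at a total cost of $mk^d$.

The difficulty is to show that no strategy beats blind search. Lower bounds for a single planted set cannot be added up over the clusters. Every query probes all clusters at once, each cluster found makes the others easier to find, and the last cluster is free. Moreover, the algorithm has some control over the order in which it finds them.

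We list the clusters in the order in which they accumulate queries, and bound the total probability of all such lists. This requires showing that the candidates for the next cluster, weighted by their likelihood, stay evenly spread over the remaining vertices. We prove this with a family of supermartingales indexed by small vertex sets. An entropy bound controls the effect of the order.

\subsection{Comparison with previous results}
For $d=2$ our question is clustering with a faulty oracle, introduced by Mazumdar and Saha \cite{MS} and developed in \cite{PZ,XH,MPZ,ZC}. These papers allow unequal clusters. The table specializes some of their bounds to equal sizes and constant noise.

\begin{center}\small
\begin{tabular}{lllll}
\hline\hline
Paper & $d$ & Cluster size & Queries used & Queries needed\\
\hline
\cite{CZ} & any & $\Omega(\sqrt n)$ & all $\binom nd$ & \\[.5ex]
\cite{MS} & $2$ & $\Omega(\log n)$ & $O(nk\log n)$ & $\Omega(nk)$\\[.5ex]
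\cite{XH} & $2$ & $\Omega(\sqrt n\log n)$ & $O(n\log n+nk+k^4\log^2n)$ & $\Omega(n\log n+nk)$\\[.5ex]
Theorem \ref{thm:intro} & any & $\Omega((\log n)^{1/(d-1)})$ & $O(\Psi)$ & $\Omega(\Psi)$\\
\hline
\end{tabular}
\end{center}

For $d\ge3$, sharp results are known for a bounded number of clusters and randomly sampled or sparse hyperedges \cite{ALS,KBG,ZT}. We know of no earlier adaptive query bounds for this model with $d\ge3$ and growing $k$.

The closest relative of the third term concerns one set of size $s$ planted in a graph. R\'acz and Schiffer \cite{RS} showed that detecting a planted clique takes between $\Omega((n/s)^2)$ and $O((n/s)^2\log^2n)$ queries. Huleihel, Mazumdar and Pal \cite{HMP} give bounds of order $(n/s)^2\log^2(n/s)$ for detecting a planted dense subgraph; see also \cite{Hu}.

Our algorithms adapt known ideas. Clustering a sample and then extending to all vertices appears in \cite{MS,RS}. Treating the extension as a bandit problem is from \cite{XH}, and correcting an approximate cluster by counting hyperedges is from \cite{CZ}. In the lower bound, the induction over rooted sets is in the spirit of Kim and Vu \cite{KV}, and the use of entropy to control a conditioning is familiar from parallel repetition \cite{Raz}.

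\section{Sampling algorithm and main results}

For a vertex set $W$, let $\den(W)$ be the fraction of its $d$-subsets that are hyperedges. For a vertex $u$, let $\den(u,W)$ be the fraction of $(d-1)$-sets $R\subseteq W\setminus\{u\}$ such that $R\cup\{u\}$ is a hyperedge. Let $K$ be a sufficiently large constant, and put
\[\Delta=p-q,\quad \theta=\frac{p+q}2,\quad \varepsilon=\frac{\Delta^2}{64d},\quad t_1=\lceil K(\log n)^{1/(d-1)}\rceil,\quad t_2=\lceil K\log n\rceil.\]

The algorithm first finds a small subset of each cluster, called a \emph{seed}. It uses two subroutines.
\begin{itemize}
\item \textsc{Extract}$(X)$. Query all $d$-subsets of $X$. While $X$ contains a set $W$ with $t_1\le|W|\le4t_2$ and $\den(W)\ge p-\varepsilon$, take a largest such $W$, declare $\{u\in X:\den(u,W)\ge\theta\}$ a seed, and delete this seed from $X$.
\item \textsc{Test}$(u,B)$. Query $R\cup\{u\}$ for independent uniform $(d-1)$-sets $R\subseteq B\setminus\{u\}$. Reject as soon as the average of the answers is below $\theta$. Accept if this has not happened after $t_2$ queries.
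\end{itemize}

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{enumerate}
\item For $i=1,2$, form $X_i$ by keeping each vertex independently with probability $\min(1,2t_i/s)$.
\item Run \textsc{Extract}$(X_1)$.\label{st:first}
\item Let $X_2'$ be the set of $u\in X_2$ such that $\den(u,B)<\theta$ for all seeds $B$ found so far. Run \textsc{Extract}$(X_2')$.\label{st:second}
\item For each vertex $u$, pass through the seeds cyclically, running \textsc{Test}$(u,B)$ with fresh randomness, until a test accepts. Assign $u$ to that seed.\label{st:assign}
\end{enumerate}
Give up if a step is undefined or the query budget is exhausted.
\end{algorithm}

\begin{theorem}\label{thm:main}
There are constants $K,C,c>0$ such that the following hold when $s\ge K(\log n)^{1/(d-1)}$.
\begin{enumerate}
\item[(i)] For every $\CC$, Algorithm \ref{alg} with a budget of $C\Psi$ queries outputs $\CC$ w.h.p.
\item[(ii)] If $\CC$ is uniformly random, every algorithm making at most $c\Psi$ queries outputs $\CC$ with probability $o(1)$.
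\end{enumerate}
\end{theorem}

The core of part (ii) is the next theorem. Put
\begin{equation}\label{eq:m}
\beta=\frac pq,\qquad x=\Bigl(\frac{\log k}{10\log\beta}\Bigr)^{1/(d-1)},\qquad m=\lfloor x^d/2\rfloor .
\end{equation}

\begin{theorem}\label{thm:hit}
For every $\delta\in(0,1/2]$ there is $c_\delta>0$ with the following property. Let $n\le k^{2d}$ and let $\CC$ be uniformly random. For any algorithm making at most $c_\delta mk^d$ queries, w.h.p.\ fewer than $\delta k$ clusters contain $m$ distinct queried sets.
\end{theorem}

As we will see, this rules out recovering even a fixed fraction of the clusters. Sections \ref{sec:conc}--\ref{sec:correct} prove Theorem \ref{thm:main}(i). Section \ref{sec:hit} proves Theorem \ref{thm:hit} and can be read independently of them. Section \ref{sec:lower} proves Theorem \ref{thm:main}(ii).

\subsection{Running time}
The search in \textsc{Extract} takes time $n^{O(\log n)}$. For larger clusters it can be avoided, as we show in Appendix \ref{app:fast}. We charge unit time for a query, an arithmetic operation or a random draw.

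\begin{theorem}\label{thm:fast}
Let $d\ge3$ and $s\ge K\sqrt{n\log n}$. Then $\CC$ can be recovered w.h.p.\ in time $O(n\log n+nk+k^{d+1}\log^dn)$.
\end{theorem}

By Theorem \ref{thm:main}(ii), this time is optimal up to a constant when $k\le n^{1/d}/\log n$. For larger $k$ we do not know whether polynomial-time algorithms need about $k^{d+1}$ queries. The algorithm of \cite{CZ} takes time $O(kn^d)$, but it is deterministic and needs only $s=\Omega(\sqrt n)$.

\section{Concentration of densities}\label{sec:conc}

A \emph{trace} in $X_i$ is a set $C_a\cap X_i$.

\begin{lemma}\label{lem:good}
If $K$ is large and $s\ge t_1$, then w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $|X_1|\le4kt_1$, and every trace has at most $4t_2$ vertices. Every trace in $X_2$, and all but at most $k/\log n$ traces in $X_1$, have at least $t_1$ vertices.
\item[(b)] $|\den(W)-\E\den(W)|\le\varepsilon$ for all $W\subseteq[n]$ with $|W|\ge t_1$.
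\item[(c)] For every trace $B=C_a\cap X_i$ with $|B|\ge t_1/2$ and every $u\in[n]$, the density $\den(u,B)$ is within $\Delta/8$ of $p$ if $u\in C_a$, and within $\Delta/8$ of $q$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
A trace in $X_i$ either is a whole cluster, with $t_1\le s\le2t_i$, or has binomial size with mean $2t_i$. By Chernoff's bound, it has fewer than $t_1$ vertices with probability at most $\ee^{-t_i/4}$, and more than $4t_2$ with probability at most $\ee^{-2t_2/3}$. Likewise $|X_1|\le4kt_1$ w.h.p. By Markov's inequality, the probability that more than $k/\log n$ traces in $X_1$ are too small is at most $\ee^{-t_1/4}\log n=o(1)$. A union bound gives the rest of (a).

If $|W|=w\ge t_1$, then $\binom wd\ge wK(\log n)/d^d$. By Hoeffding's inequality, $W$ violates (b) with probability at most $2\exp(-2\varepsilon^2\binom wd)\le2n^{-2w}$. There are at most $n^w$ such sets, which gives (b).

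Given the samples, each density in (c) is an average of at least $(t_1/4d)^{d-1}$ independent Bernoulli variables with the stated mean. It violates (c) with probability at most $n^{-3}$, and there are at most $2nk$ such densities.
\end{proof}

\section{Constructing seeds}

\begin{lemma}\label{lem:extract}
Assume (a)--(c), and let $X$ be a union of traces in one sample $X_i$. Then every seed produced by \textsc{Extract}$(X)$ is a trace of size at least $t_1/2$. Every trace in $X$ of size at least $t_1$ is produced.
\end{lemma}

\begin{proof}
Let $W$ be the first set chosen. Let $B$ be a trace with the largest intersection with $W$, and write $|W\cap B|=(1-\alpha)|W|$. The fraction of inner $d$-subsets of $W$ is at most
\begin{equation}\label{eq:pure}
\sum_a\Bigl(\frac{|W\cap C_a|}{|W|}\Bigr)^d\le1-\alpha .
\end{equation}
By (b), $p-2\varepsilon\le q+\Delta(1-\alpha)$. Hence $\alpha\le2\varepsilon/\Delta=\Delta/(32d)$, and in particular $|B|\ge t_1/2$.

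We also have $|B|\le|W|$, since otherwise $B$ would be a larger admissible set by (a) and (b). So $W\cap B$ contains all but at most an $\alpha$ fraction of each of $W$ and $B$.

For any $u$, a uniform $(d-1)$-subset of $W\setminus\{u\}$ lies in $W\cap B$ except with probability at most $2d\alpha$. Given that it does, it is uniform in $(W\cap B)\setminus\{u\}$. The same holds for subsets of $B\setminus\{u\}$. Therefore
\[|\den(u,W)-\den(u,B)|\le4d\alpha\le\Delta/8 .\]
By (c), the seed produced is exactly $B$.

What remains of $X$ is again a union of traces, so the argument repeats. By (a) and (b), the loop cannot stop while a trace of size at least $t_1$ remains.
\end{proof}

\section{Proof of the algorithm's correctness}\label{sec:correct}

\begin{lemma}\label{lem:assign}
Assume (c), and suppose the seeds consist of one trace of size at least $t_1/2$ from each cluster. Then w.h.p.\ Step \ref{st:assign} assigns every vertex correctly, using $O(nk+n\log n)$ queries and time.
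\end{lemma}

\begin{proof}
Condition on $H$ and the seeds. The answers within a test are then independent and identically distributed.

If $B$ is not the seed of $u$'s cluster, their mean is at most $\theta-\Delta/4$. The test survives $j$ queries with probability at most $\ee^{-j\Delta^2/8}$. So its length has bounded second moment, and it accepts with probability at most $n^{-3}$.

For the correct seed the mean is at least $\theta+\Delta/4$. Choose $j_0$ with $\sum_{j>j_0}\ee^{-j\Delta^2/8}\le1/2$. The first $j_0$ answers are all $1$ with probability at least $\theta^{j_0}$, and conditioning on this stochastically increases all later averages. So the test accepts with probability at least $c_0:=\theta^{j_0}/2$.

Vertex $u$ therefore begins an $l$-th pass with probability at most $(1-c_0)^{l-1}$. The probability that some vertex is misassigned is at most $nk\cdot n^{-3}/c_0=o(1)$. The cost of one pass has $L^2$ norm $O(k+\log n)$. Hence the total cost for $u$ has $L^2$ norm at most
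\[\sum_{l\ge1}(1-c_0)^{(l-1)/2}\,O(k+\log n)=O(k+\log n).\]
These costs are independent over $u$, and Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Assume (a)--(c). By Lemma \ref{lem:extract}, Step \ref{st:first} finds seeds for all but at most $k/\log n$ clusters. It uses at most $(4kt_1)^d=O(\Psi)$ queries.

By (c), $X_2'$ is the union of the traces in $X_2$ of the remaining clusters. So $|X_2'|\le4t_2k/\log n=O(k)$, and \textsc{Extract}$(X_2')$ finds all remaining seeds with $O(k^d)$ queries.

Computing $X_2'$ takes at most $4kt_2\cdot k(4t_2)^{d-1}=O(k^2\log^dn)$ queries. For $d=2$ this is $O(\Psi)$. For $d\ge3$ it is $O(k^3)$ if $k\ge\log^dn$, and $O(n)$ otherwise. Lemma \ref{lem:assign} now applies.
\end{proof}

\section{Adaptive search is no better than blind search}\label{sec:hit}

In this section we prove Theorem \ref{thm:hit}. Since $n\le k^{2d}$, we have $k\to\infty$ and $\log n=O(\log k)$. The numbers $x$ and $m$ in \eqref{eq:m} tend to infinity, are polylogarithmic in $k$, and satisfy
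\begin{equation}\label{eq:x}
\beta^{x^{d-1}}=k^{0.1}.
\end{equation}

By conditioning on its coins, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $Q\le c_\delta mk^d$ distinct queries $e_1,\dots,e_Q$, with answers $\xi_1,\dots,\xi_Q$. Let $h_i(U)$ be the number of sets among $e_1,\dots,e_i$ contained in $U$. We take $\CC=(C_1,\dots,C_k)$ to be a uniform ordered partition into sets of size $s$.

\subsection{Ordering the clusters}
Let $\tau=(\tau_1,\dots,\tau_k)$ be uniform on $[m]^k$ and independent of everything else. Cluster $C_a$ is \emph{exposed} at the first time $i$ with $h_i(C_a)=\tau_a$, if there is one. This is a device of the analysis, and the algorithm is not told about it. Every cluster containing $m$ queries is exposed.

Put $r=\lceil\delta k\rceil$. List the clusters as $S_1,\dots,S_k$ as follows. First come the earliest $r$ exposed clusters, in order of exposure, or all exposed clusters if there are fewer than $r$. The others follow in the order of their indices. Write $S_j=C_{\sigma(j)}$, and put
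\[V_j=S_j\cup\dots\cup S_k,\qquad \rho_j=\frac s{|V_j|}=\frac1{k-j+1}.\]
Let $T_j$ be the first time that one of $S_j,\dots,S_k$ is exposed, or $Q+1$ if none is.

The sets $V_j$ depend on future answers. To treat them as fixed, we condition on $\sigma$ from the start. Let $\GG_i$ be the $\sigma$-field generated by $\CC,\tau,\sigma,\xi_1,\dots,\xi_i$, and let $\pi_i=\PP(\xi_i=1\mid\GG_{i-1})$. Let $p_i=p$ if $e_i$ is inner and $p_i=q$ otherwise. Put $\gamma=q(1-q)/(4m)$.

\begin{definition}[Irregular steps]
Step $i$ is \emph{irregular} if $\pi_i>p_i+\gamma$, or if $e_i$ lies in a cluster that is not exposed at or before time $i$. Otherwise it is \emph{regular}. Let $D_i$ be the set of vertices that lie in the queries of at least $k^{0.2}$ irregular steps among the first $i$ steps.
\end{definition}

The query $e_i$, the regularity of step $i$, and the event $\{i<T_j\}$ are all $\GG_{i-1}$-measurable. By the definitions,
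\begin{equation}\label{eq:regular}
\text{if step $i<T_j$ is regular and $e_i\subseteq V_j$, then }\pi_i\le q+\gamma .
\end{equation}

\begin{lemma}\label{lem:irregular}
W.h.p.\ there are at most $k^{1.1}$ irregular steps, and hence $|D_Q|\le dk^{0.9}$.
\end{lemma}

\begin{proof}
At most $km$ queries lie in a cluster that is not yet exposed. Since the queries are distinct, $\PP(\xi_i=1\mid\CC,\tau,\xi_1,\dots,\xi_{i-1})=p_i$. Pinsker's inequality and the chain rule for mutual information give
\[2\sum_i\E(\pi_i-p_i)^2\le\sum_iI(\sigma;\xi_i\mid\CC,\tau,\xi_1,\dots,\xi_{i-1})\le\log k! .\]
So the expected number of irregular steps is at most $km+k\log k/(2\gamma^2)=k^{1+o(1)}$. Apply Markov's inequality.
\end{proof}

\subsection{The candidate clusters stay spread out}
Let $\ell(1)=p/q$ and $\ell(0)=(1-p)/(1-q)$, so that $0<\ell\le\beta$. For an $s$-set $S$, define its likelihood ratio and its \emph{weight} by
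\[L_i(S)=\prod_{i'\le i:\ e_{i'}\subseteq S}\ell(\xi_{i'}),\qquad
w_i(S)=\mathbf 1\{h_i(S)\le m\}\Bigl(1-\frac1{2m}\Bigr)^{h_i(S)}L_i(S).\]
Then
\begin{equation}\label{eq:w}
w_i(S)\le\beta^m,\qquad\text{and}\qquad L_i(S)\le2w_i(S)\ \text{ if }h_i(S)\le m .
\end{equation}
The discount $1-1/(2m)$ thus costs at most a factor of $2$. In return it gives the weights a negative drift, which controls their fluctuations however the queries are distributed.

For $U\subseteq[n]$ and $u\ge0$, put
\[M_{i,j}(U)=\beta^{-h_i(U)}\binom{|V_j|}s^{-1}\sum_{\substack{U\subseteq S\subseteq V_j\setminus D_i\\|S|=s}}w_i(S),
\qquad b_j(u)=3\rho_j^{\,u}\,k^{0.1\max(u-d,0)} .\]

\begin{lemma}\label{lem:spread}
W.h.p., $M_{i,j}(U)\le b_j(|U|)$ for all $j\le k-k^{0.9}$, all $0\le i<T_j$ and all $U\subseteq[n]$.
\end{lemma}

\begin{proof}
Fix $j\le k-k^{0.9}$ and drop it from $M$, $b$ and $\rho$. Note that $\rho\le k^{-0.9}$. A uniform $s$-subset of $V_j$ contains $U$ with probability at most $\rho^{|U|}$. Hence
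\[M_0(U)\le b(|U|)/3\qquad\text{and}\qquad M_i(U)\le\beta^m\rho^{|U|}.\]
Call $U$ \emph{small} if $|U|\le x-d$. If $U$ is not small, \eqref{eq:x} gives $k^{0.1(|U|-d)}\ge\beta^{x^{d-1}(x-2d)}\ge\beta^m$. So the claim always holds for such $U$.

\emph{One step.} Let $U$ be small. Put $\zeta_i=(1-\frac1{2m})\ell(\xi_i)-1$, so that $|\zeta_i|\le\beta$. Put $Y_i(U)=0$ if $e_i\subseteq U$, and otherwise
\[Y_i(U)=\beta^{h_{i-1}(U\cup e_i)-h_{i-1}(U)}\,\frac{M_{i-1}(U\cup e_i)}{b(|U|)} .\]
We claim that
\begin{equation}\label{eq:step}
M_i(U)\le M_{i-1}(U)+b(|U|)\,Y_i(U)\,\zeta_i .
\end{equation}
Indeed, $D_{i-1}\subseteq D_i$ and $w_i(S)\le w_{i-1}(S)(1+\zeta_i\mathbf 1\{e_i\subseteq S\})$. If $e_i\not\subseteq U$, summing over $S$ gives \eqref{eq:step}. If $e_i\subseteq U$, each weight grows by a factor of at most $\beta$, and the increase of $h_i(U)$ cancels this factor.

\emph{Regular steps.} Let $y_i=Y_i(U)$ if step $i$ is regular, $i<T_j$ and $Y_i(U)\le k^{-0.7}$. Let $y_i=0$ otherwise. Then $y_i$ is $\GG_{i-1}$-measurable. If $y_i\ne0$, then $e_i\subseteq V_j$, so \eqref{eq:regular} gives
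\[\E[\ell(\xi_i)\mid\GG_{i-1}]=1+\frac{(\pi_i-q)(p-q)}{q(1-q)}\le1+\frac1{4m}.\]
In that case $\E[\zeta_i\mid\GG_{i-1}]\le-1/(4m)$. Using $\ee^z\le1+z+z^2$ for $|z|\le1$, and $\sqrt k\,y_i\le k^{-0.2}\le1/(4m\beta^2)$, we get
\[\E\bigl[\ee^{\sqrt k\,y_i\zeta_i}\mid\GG_{i-1}\bigr]\le1-\frac{\sqrt k\,y_i}{4m}+\beta^2ky_i^2\le1 .\]
By the maximal inequality for nonnegative supermartingales,
\begin{equation}\label{eq:ville}
\sum_{i'\le i}y_{i'}\zeta_{i'}\le\frac13\quad\text{for all }i,
\end{equation}
except with probability $\ee^{-\sqrt k/3}$. There are at most $k(n+1)^x=\ee^{o(\sqrt k)}$ pairs $(j,U)$ with $U$ small. So w.h.p.\ \eqref{eq:ville} holds for all of them. Assume this and the conclusion of Lemma \ref{lem:irregular}. The rest of the proof is deterministic.

\emph{Induction on time.} Let $1\le i<T_j$, and suppose the claim holds for all sets at all times before $i$. Let $U$ be small, let $i'\le i$, and suppose $l:=|e_{i'}\setminus U|\ge1$.

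The set $U\cup e_{i'}$ has at most $x$ vertices, so at most $lx^{d-1}$ of its $d$-subsets are not contained in $U$. By \eqref{eq:x} and the induction hypothesis,
\begin{equation}\label{eq:Y}
Y_{i'}(U)\le k^{0.1l}\,\frac{b(|U|+l)}{b(|U|)}\le(k^{0.2}\rho)^l\le k^{-0.7l}.
\end{equation}
Thus $y_{i'}=Y_{i'}(U)$ at all regular steps $i'\le i$. By \eqref{eq:ville}, these steps contribute at most $1/3$ to $\sum_{i'\le i}Y_{i'}(U)\zeta_{i'}$.

We split the irregular steps into two kinds.
\begin{itemize}
\item \emph{The query misses $U$.} Then $l=d\ge2$. By \eqref{eq:Y}, these steps contribute at most $k^{1.1}\beta k^{-1.4}=o(1)$.
\item \emph{The query meets $U$.} If $Y_{i'}(U)\ne0$, then $U\cap D_{i'-1}=\emptyset$. So each vertex of $U$ is involved in at most $k^{0.2}+1$ irregular steps with $Y_{i'}(U)\ne0$. These steps contribute at most $x(k^{0.2}+1)\beta k^{-0.7}=o(1)$.
\end{itemize}
Summing \eqref{eq:step} gives $M_i(U)\le(\frac13+\frac13+o(1))\,b(|U|)\le b(|U|)$.
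\end{proof}

\subsection{Summing over the possible histories}

\begin{proof}[Proof of Theorem \ref{thm:hit}]
Let $\mathcal E$ be the event that at least $r$ clusters are exposed and the conclusions of Lemmas \ref{lem:irregular} and \ref{lem:spread} hold. It suffices to show that $\PP(\mathcal E)=o(1)$.

When at least $r$ clusters are exposed, let $i_1<\dots<i_r$ be the first $r$ exposure times. Put $R_j=e_{i_j}$ for $j\le r$. Put $i_j=i_r$ and $R_j=\emptyset$ for $j>r$. For every $j$ we then have
\[R_j\subseteq S_j,\qquad i_j\le T_j,\qquad h_{i_j-1}(S_j)\le m,\qquad h_{i_j-1}(R_j)=0 .\]
The last equality holds because the queries are distinct. Define the \emph{history} to be
\[\omega=(i_1,\dots,i_r;\ S_1,\dots,S_k;\ \xi_1,\dots,\xi_{i_r-1}).\]

\emph{The probability of a history.} Fix $\omega$. At most $k^r$ ordered partitions $\CC$ are compatible with it, because the indices of $S_1,\dots,S_r$ determine the remaining indices. Each has probability $\prod_j\binom{|V_j|}s^{-1}$. Given $\CC$, the history prescribes $r$ coordinates of $\tau$.

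Let $g_i$ be the Bernoulli$(p)$ law if $e_i\subseteq S_j$ for some $j$ with $i_j\le i$, and the Bernoulli$(q)$ law otherwise. The true law of $\xi_i$ given $\CC$ differs from $g_i$ only if $e_i\subseteq S_j$ and $i<i_j$ for some $j$, and then by the factor $\ell(\xi_i)$. Therefore
\begin{equation}\label{eq:P}
\PP(\omega)\le\Bigl(\frac km\Bigr)^r\prod_{i<i_r}g_i(\xi_i)\prod_{j=1}^k\binom{|V_j|}s^{-1}L_{i_j-1}(S_j).
\end{equation}

\emph{Types.} For each history that occurs somewhere on $\mathcal E$, choose one sample point of $\mathcal E$ where it occurs, and let $D$ be the value of $D_Q$ there. Then $|D|\le dk^{0.9}$. Since $D\supseteq D_{i_j-1}$, Lemma \ref{lem:spread} gives
\begin{equation}\label{eq:z}
z_j:=\binom{|V_j|}s^{-1}\sum_{\substack{R_j\subseteq S\subseteq V_j\setminus D\\|S|=s}}w_{i_j-1}(S)\le3\rho_j^{|R_j|}\qquad\text{for }j\le k-k^{0.9}.
\end{equation}
Let $J$ be the set of $j$ such that $j>k-k^{0.9}$ or $S_j$ meets $D$. Then $|J|\le(d+2)k^{0.9}$. Call $(i_1,\dots,i_r,D,J)$ the \emph{type} of the history. The number of types is at most
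\[\binom Qr(n+1)^{dk^{0.9}}2^k\le(\ee Q/r)^r\,2^k\ee^{o(k)}.\]

\emph{A comparison process.} Fix a type, and generate a random history as follows. At each step $i=1,\dots,i_r$, compute $e_i$ from the earlier answers. Then, for each $j$ with $i_j=i$, in increasing order, draw an $s$-subset $S_j$ of $V_j=[n]\setminus(S_1\cup\dots\cup S_{j-1})$:
\begin{itemize}
\item if $j\in J$, draw it uniformly;
\item if $j\notin J$, draw it with probability proportional to its term in the sum defining $z_j$, and abort if $z_j=0$.
\end{itemize}
Finally, if $i<i_r$, draw $\xi_i$ from $g_i$.

Each draw uses only the type and the earlier draws. So this defines a subprobability measure $\mathbb Q$ on histories. Let $\omega$ be a history of the given type. By \eqref{eq:P}, \eqref{eq:w} and \eqref{eq:z}, and since $\rho_j\le2/k$ for $j\le r$,
\[\frac{\PP(\omega)}{\mathbb Q(\omega)}\le\Bigl(\frac km\Bigr)^r\beta^{m|J|}\prod_{j\notin J}2z_j
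\le\Bigl(\frac km\Bigr)^r\Bigl(\frac2k\Bigr)^{dr}6^k(k^d\beta^m)^{|J|}
=\Bigl(\frac{2^d}{mk^{d-1}}\Bigr)^r6^k\ee^{o(k)} .\]
Summing over the histories of each type, and then over types, gives
\[\PP(\mathcal E)\le13^k\Bigl(\frac{2^d\ee\,Q}{rmk^{d-1}}\Bigr)^r\le13^k\Bigl(\frac{2^d\ee\,c_\delta}\delta\Bigr)^r .\]
Choose $c_\delta$ so that $2^d\ee\,c_\delta/\delta=26^{-1/\delta}$. Then $\PP(\mathcal E)\le2^{-k}$.
\end{proof}

\section{Lower bounds for exact recovery}\label{sec:lower}

For graphs, lower bounds of order $n\log n$ and $nk$ are due to \cite{XH} and \cite{MS}, respectively. We include short proofs for our setting. Throughout this section $\CC$ is uniformly random, the algorithm is deterministic, and it makes at most $Q$ queries.

Put $\Lambda=\max\{p/q,(1-q)/(1-p)\}$. A \emph{swap} in a partition exchanges two vertices from different parts. Given a collection of queried sets, call a partition into parts of size $s$ \emph{fragile} if a uniformly random swap changes the status, inner or not, of at most $\log n/(2\log\Lambda)$ queried sets on average.

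\begin{lemma}\label{lem:swap}
Let $s\ge3$. The probability that the output is both correct and fragile is at most $8/n$. If $Q\le n\log n/(4d\log\Lambda)$, then every partition into parts of size $s$ is fragile.
\end{lemma}

\begin{proof}
There are $n(n-s)/2\ge n^2/4$ swaps, and they give distinct partitions. If the output is fragile, at least half of them change the status of at most $\log n/\log\Lambda$ queried sets. Each of these gives a partition whose likelihood is at least $1/n$ times that of the output. So the output has posterior probability at most $8/n$.

A random swap involves any given vertex with probability $2/n$. It therefore affects at most $2dQ/n$ queried sets on average, which gives the second claim.
\end{proof}

\begin{lemma}\label{lem:nk}
If $k\ge\log n$, $s\ge\log k$ and $Q\le nk/(2\ee^3d)$, then the output is correct with probability at most $2^{-n}$.
\end{lemma}

\begin{proof}
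We may assume $dQ\ge n$. Using independent coins, each query can be simulated by at most $d$ truthful answers to the question ``are $u$ and $v$ in the same cluster?''. Fix the coins, and omit every question whose positive answer follows from earlier ones by transitivity. At most $n$ answers are then positive. So there are at most $\sum_{j\le n}\binom{dQ}j\le(\ee dQ/n)^n$ possible outputs.

The number of partitions is $n!/((s!)^kk!)\ge(k/\ee)^nk^{-k}\ge(k/\ee^2)^n$. The ratio of the two counts is at most $2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
It suffices to treat the largest of the three terms of $\Psi$. If it is $n\log n$, use Lemma \ref{lem:swap}. If it is $nk$, then $k\ge\log n$ and $s=nk/k^2\ge\log n$, so Lemma \ref{lem:nk} applies.

Suppose the third term is the largest. Then $k^d\log^2n\ge n$, so $n\le k^{2d}$ and $mk^d=\Theta(\Psi)$. For large $K$ we have $\binom sd\ge m$. Given an algorithm making at most $c_\delta mk^d/2$ queries, extend it by querying $m$ distinct $d$-sets inside each of its output parts of size $s$. This adds at most $km=o(mk^d)$ queries. Every correctly recovered cluster now contains $m$ queried sets. By Theorem \ref{thm:hit}, w.h.p.\ fewer than $\delta k$ clusters are recovered. Taking $\delta=1/2$ completes the proof.
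\end{proof}

\appendix

\section{A fast counting algorithm}\label{app:fast}

We find the seeds by estimating the degrees of $(d-1)$-sets on a sample. For $d=3$ this is a subsampled form of the counting algorithm in \cite[Appendix A]{CZ}. Subsampled degree tests were used for planted cliques in \cite{MAC}.

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Put $z=K^2k^2\log n$, which is at most $n$. Form $X_2$ as in Algorithm \ref{alg}, and form $Z$ by keeping each vertex independently with probability $z/n$. W.h.p.\ every cluster has between $z/(2k)$ and $2z/k$ vertices in $Z$. Condition on such a $Z$.

For a $(d-1)$-set $R$, let $f(R)$ be the fraction of $v\in Z\setminus R$ such that $R\cup\{v\}$ is a hyperedge. This is an average of at least $z/4$ independent Bernoulli variables. Its mean is $q$ if $R$ is not inner, and at least $q+\Delta/(8k)$ if $R$ is inner.

Declare $R$ inner if $f(R)\ge q+\Delta/(16k)$. By Hoeffding's inequality this decision is wrong with probability at most $\exp(-K^2\Delta^2(\log n)/512)\le n^{-d}$. So w.h.p.\ it is right for every $R$.

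Test all $(d-1)$-subsets of $X_2$. By Lemma \ref{lem:good}(a), this takes time $O((k\log n)^{d-1}z)=O(k^{d+1}\log^dn)$. Since $d-1\ge2$, the connected components of the inner sets are exactly the $k$ traces in $X_2$. Use them as seeds in Step \ref{st:assign}, and apply Lemma \ref{lem:assign}.
\end{proof}

\section{The non-adaptive case}

For $d=2$ the lower bound below appears in \cite{MS}. The upper bound is the usual analysis of maximum likelihood, as in \cite{CX} for graphs.

\begin{theorem}\label{thm:nonadaptive}
Let $s\ge K(\log n)^{1/(d-1)}$. If all queries must be chosen before any answer is seen, the query complexity is $\Theta(nk^{d-1}\log n)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $Q$ queries. Choose a uniform partition and a uniform swap in it. A given $d$-set is inner and meets the swapped pair with probability at most $2dk^{1-d}/n$. Performing the swap preserves the joint law of the partition and the pair. So the set changes status with probability at most $4dk^{1-d}/n$.

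By Markov's inequality, the true partition is fragile except with probability $8dQ\log\Lambda/(nk^{d-1}\log n)$. By Lemma \ref{lem:swap}, the probability of success exceeds this by at most $8/n$.

\emph{Upper bound.} Query each $d$-set independently with probability $\lambda=K(\log n)/s^{d-1}\le1$. W.h.p.\ this makes $O(nk^{d-1}\log n)$ queries. Output the partition into parts of size $s$ with the most observed hyperedges inside its parts.

Let $\CC'\ne\CC$, and let $N$ be the number of $d$-sets that are inner for $\CC$ but not for $\CC'$. Equally many are inner for $\CC'$ but not for $\CC$. Chernoff's bound with parameter $\frac12\log(p/q)$ shows that $\CC'$ scores at least as high as $\CC$ with probability at most $\exp(-\lambda N(\sqrt p-\sqrt q)^2)$.

In each cluster choose a largest intersection with a part of $\CC'$, and call it the core. Let $j\ge1$ be the number of vertices outside the cores. As in \eqref{eq:pure}, $N\ge\frac js\binom sd\ge js^{d-1}/d^d$.

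The partition $\CC'$ arises from the $k$ cores and $j$ singletons by $j$ mergers, each specified by a pair of vertices. So at most $n^{3j}$ partitions have a given value of $j$. The probability of error is at most
\[\sum_{j\ge1}n^{3j}\exp\bigl(-jK(\sqrt p-\sqrt q)^2d^{-d}\log n\bigr),\]
which is $o(1)$ for large $K$.
\end{proof}

\end{document}
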